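\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Jackknife+ Conformal Risk Control:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal risk control (CRC) calibrates a set predictor so that the mean of a monotone loss does not exceed a target $\alpha$. Its cross-validated version, CV-CRC, needs no validation split, but it returns the union of the sets of all trained models. Whether the jackknife+ can replace this union was left open. This paper answers the question. Each held-out example is turned into a random set, called a ballot, and one inequality is proved for the average loss of the best ballots. The inequality holds for every bounded monotone loss, and its two extreme cases are the guarantees of CV-CRC and of the jackknife+. It yields an explicit loss budget that is sufficient for risk control, and that is also necessary for every rule that extends the jackknife+ by merging ballots. For the direct extension, which decides on each item by a vote, validity depends on the loss. The vote retains the $2\alpha$ guarantee if and only if the cost of omitting items is fractionally subadditive. A randomized vote has risk at most $\alpha$ if and only if this cost is submodular. For a binary loss, the worst-case risk of the vote is exactly $\min\{1,2d\alpha\}$, where $d$ is the largest size of a minimal set of omissions that causes an error.
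\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

In applications where errors are costly, a learned model should report how uncertain it is, and the report should come with a guarantee. \emph{Conformal prediction} (CP) \cite{vovk2005} and \emph{conformal risk control} (CRC) \cite{crc} meet this need through sets. From a data set $\D$ of $N$ examples and a test input $x$, they build a set $\Gamma(x|\D)$ whose \emph{risk} satisfies
\begin{equation}
\E\big[\ell\big(y,\Gamma(x|\D)\big)\big]\le\alpha. \label{eq:goal}
\end{equation}
The average is over $\D$ and the test pair $(x,y)$. CP treats the miscoverage loss $\ind(y\notin\Gamma)$. CRC treats any bounded loss that does not increase as the set grows, such as the false negative rate, or the failure to list at least one acceptable answer.

The original, validation-based, CRC (VB-CRC) withholds part of the data from training. Cohen, Park, Simeone and Shamai \cite{cvcrc} removed this requirement. Their \emph{cross-validation CRC} (CV-CRC) trains $K$ models, each without one fold of the data, and returns the union of the $K$ sets at a common threshold. It generalizes the jackknife-minmax of \cite{barber}, and it has the same weakness: one atypical model is enough to enlarge the set.

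For miscoverage, the remedy is the \emph{jackknife+} \cite{barber}, which replaces the union by a vote and has risk at most $2\alpha$. The conclusion of \cite{cvcrc} asks for a counterpart in risk control. The difficulty is that a union is at least as good as each of its members under every monotone loss, whereas the outcome of a vote may contain none of them. We determine when a vote is safe, and what must replace it when it is not.

\subsection{State of the Art}

The jackknife+ and its $K$-fold version are closely related to cross-conformal prediction \cite{vovk2015}, and they apply to general nested sets \cite{gupta}. Their factor of two cannot be removed \cite{barber}, although randomization improves the sets \cite{gr2025}. Recently, Gasparin \cite{gasparin} showed that the jackknife+ statistic is a p*-value in the sense of Wang \cite{wang}, so that comparing it with a random level gives miscoverage at most $\alpha$. All of these results concern miscoverage.

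For general losses, \cite[App.~F]{gr2024} discusses majority votes among sets that each control the risk. This does not cover leave-one-out sets, which carry no individual guarantee. Reference \cite{nonmono} obtains risk bounds from a stability assumption. Bai and Ramdas \cite{bai} show that every valid procedure is certified by some family of e-values, and they use this fact to improve VB-CRC for a fixed model. Complete descriptions of the valid rules are available for merging p-values \cite{vww}. We know of no assumption-free jackknife+ guarantee for general monotone losses, and of no converse for them.

\subsection{Main Contributions}

We associate with cross-validation a random set, the \emph{ballot}, and prove the following.
\begin{itemize}
\item For every bounded monotone loss, the best fraction $\beta$ of the ballots has risk at most $\beta/2$. If the ballots are clipped at the CV-CRC threshold for level $a$, the bound is $a+\beta/2$ (Theorem~\ref{thm:main}). This gives a \emph{loss budget} for each label, and any set that meets all the budgets controls the risk.
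\item The item-by-item vote has risk at most $2\alpha$ exactly for fractionally subadditive losses, and its randomized form has risk at most $\alpha$ exactly for submodular losses. For each binary loss, we find the exact worst-case risk (Theorem~\ref{thm:vote}).
\item Every valid rule that extends the jackknife+ by merging ballots must meet the budgets (Theorem~\ref{thm:nec}). Furthermore, every continuous monotone guarantee on the loss of a ballot that holds for all losses follows from Theorem~\ref{thm:main} (Theorem~\ref{thm:complete}).
\end{itemize}

Sec.~\ref{sec:back} fixes the setting, Sec.~\ref{sec:method} presents the method, and Sec.~\ref{sec:conv} gives the converse results. Examples are in Sec.~\ref{sec:ex} and conclusions in Sec.~\ref{sec:concl}. The proofs are in the supplementary material.

\section{Background}\label{sec:back}

A predictive set is a subset $\Gamma$ of a space $\U$ of \emph{items}. In classification, the items are the labels. In a multi-label problem, a label $y$ is itself a set of items. The loss satisfies
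\begin{equation}
0\le\ell(y,\Gamma)\le1,\qquad \ell(y,\U)=0,\qquad \ell(y,\Gamma)\ge\ell(y,\Gamma')\ \text{ for }\Gamma\subseteq\Gamma'. \label{eq:loss}
\end{equation}
An affine change brings to this form any bounded monotone loss that takes its lowest value at the full set.

Training on a data set $\D^{\rm tr}$ yields a nonconformity (NC) score $\NC((x,u)|\D^{\rm tr})\in[0,\infty)$, and with it the nested sets
\begin{equation}
\Gamma_\lambda(x|\D^{\rm tr})=\{u\in\U:\NC((x,u)|\D^{\rm tr})\le\lambda\},\qquad\lambda\in[0,\infty].
\end{equation}
In particular, $\Gamma_\infty=\U$. As in \cite{cvcrc}, the score does not depend on the order of the training examples. As in \cite{crc}, the map $\lambda\mapsto\ell(y,\Gamma_\lambda(x|\D^{\rm tr}))$ is right-continuous. All maps are assumed measurable. We write $(z)_+=\max\{z,0\}$ and set $\inf\emptyset=\infty$.

The data set is divided into $K$ folds $\D_k$ of $m=N/K$ examples, and $\D_{-k}=\D\setminus\D_k$. We assume that $\D$ and the test pair are part of an exchangeable sequence of $N+m$ examples, which is the property used in the proof in \cite{cvcrc}. It holds for i.i.d.\ data. For $K=N$, it is ordinary exchangeability of $\D$ and the test pair. For a given loss, a \emph{problem} is any choice of $N$, $K$, input space, NC score and data distribution that meets these assumptions.

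For finite $\lambda$, define the regularized risk estimates
\begin{equation}
\hat R_k(\lambda)=\frac1{K+1}\bigg(\frac Km\sum_{(x',y')\in\D_k}\ell\big(y',\Gamma_\lambda(x'|\D_{-k})\big)+1\bigg),\qquad
\hat R^\CV(\lambda)=\frac1K\sum_{k=1}^K\hat R_k(\lambda). \label{eq:Rk}
\end{equation}
At level $a$, CV-CRC uses the threshold and the set
\begin{equation}
\lambda_a=\inf\{\lambda\in[0,\infty):\hat R^\CV(\lambda)\le a\},\qquad
\Gamma^\CV_a=\bigcup_{k=1}^K\Gamma_{\lambda_a}(x|\D_{-k}). \label{eq:cvcrc}
\end{equation}
The main theorem of \cite{cvcrc} states that $\Gamma_a^\CV$ has risk at most $a$.

For miscoverage and $K=N$, the jackknife+ in its set form \cite{barber,vovk2015,gupta} keeps the labels $u$ for which
\begin{equation}
\frac1{N+1}\bigg(1+\sum_{i=1}^N\ind\Big(\NC((x,u)|\D_{-i})\le\NC((x_i,y_i)|\D_{-i})\Big)\bigg)>\alpha. \label{eq:jk}
\end{equation}
Thus, each held-out example $(x_i,y_i)$ votes for the labels that its model would accept with the example's own score as threshold.

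\section{Jackknife+ Conformal Risk Control}\label{sec:method}

\subsection{Ballots and Loss Budgets}

Under a general loss, a held-out example has a loss curve rather than a single score. We treat this curve as the survival function of a random threshold. Draw a fold $k$ uniformly, draw $t$ independently and uniformly from $(0,1)$, and let
\begin{equation}
\Lambda=\inf\{\lambda\in[0,\infty):\hat R_k(\lambda)\le t\},\qquad
G=\Gamma_{\min\{\Lambda,\lambda_a\}}(x|\D_{-k}). \label{eq:ballot}
\end{equation}
We call $G$ the \emph{ballot} clipped at level $a$, and we denote by $\nu_a$ its law given $\D$ and $x$. Since $\lambda_0=\infty$, the law $\nu_0$ involves no clipping. Computing $\nu_a$ takes the same $K$ training rounds as CV-CRC.

For a label $y$ and a law $\nu$ on sets, let $F(t)=\Prob_{G\sim\nu}(\ell(y,G)\le t)$, with quantile function $Q(v)=\inf\{t:F(t)>v\}$. For $\beta\in(0,1]$, define
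\begin{equation}
T_\beta(y|\nu)=\frac1\beta\int_0^\beta Q(v)\,dv=\frac1\beta\int_0^1\big(\beta-F(t)\big)_+\,dt. \label{eq:T}
\end{equation}
This is the mean loss of the fraction $\beta$ of the ballots that are best for $y$. We also write it as $T_\beta(F)$.

\begin{theorem}\label{thm:main}
For every loss satisfying \eqref{eq:loss}, every problem, and all $a\in[0,1]$ and $\beta\in(0,1]$, the test label $y$ satisfies
\begin{equation}
\E\big[T_\beta(y|\nu_a)\big]\le a+\frac\beta2. \label{eq:main}
\end{equation}
\end{theorem}

For miscoverage and $a=0$, inequality \eqref{eq:main} is the p*-value property found in \cite{gasparin}. The proof builds on the pairwise comparisons of \cite{barber} and on the augmented fold used in \cite{barber,cvcrc}.

From now on, fix $\alpha\in(0,1/2)$, and let $V$ be uniform on $(0,2\alpha)$ and independent of the data. A possibly randomized set $\Gamma$ meets the \emph{loss budget with factor $\kappa$} if
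\begin{equation}
\E\big[\ell(y',\Gamma)\,\big|\,\D,x\big]\le\kappa\,T_{2\alpha}(y'|\nu_0)\qquad\text{for every label }y'. \label{eq:budget}
\end{equation}
The expectation is only over the randomization of $\Gamma$, so that \eqref{eq:budget} can be checked from $\D$ and $x$.

\begin{corollary}\label{cor}
For every loss satisfying \eqref{eq:loss} and every problem, the following hold.
\begin{enumerate}
\item[(a)] A set that meets \eqref{eq:budget} has risk at most $\kappa\alpha$.
\item[(b)] The set $\Gamma^\CV_\alpha$ meets \eqref{eq:budget} with $\kappa=2$, and $\Gamma^\CV_V$ meets it with $\kappa=1$.
\item[(c)] The union of $q$ independent draws from $\nu_a$ is contained in $\Gamma^\CV_a$ and has risk at most $a+1/(q+1)$.
\end{enumerate}
\end{corollary}

Parts (a) and (b) define \emph{jackknife+ CRC} for an arbitrary loss. One starts from the CV-CRC set and removes items, in any data-dependent manner, for as long as \eqref{eq:budget} holds. For miscoverage and $\kappa=2$, the smallest deterministic set that meets the budget is exactly \eqref{eq:jk}.

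Part (c) provides a predictor that needs no search over labels and evaluates at most $q$ models at test time, whatever the value of $K$. Letting $q\to\infty$ recovers the theorem of \cite{cvcrc}.

The regularizer $1/(K+1)$ in \eqref{eq:Rk} is costly when there are few folds. For $a=0$, one may replace $\hat R_k$ by the VB-CRC estimate of fold $k$, whose regularizer is $1/(m+1)$. Indeed, given $\D_{-k}$, Theorem~\ref{thm:main} applies to the $m$ examples of fold $k$ with a fixed score, and \eqref{eq:T} is convex in $F$. Corollary~\ref{cor}(a) and the upper bounds of Theorem~\ref{thm:vote} below then continue to hold.

\subsection{Voting Item by Item}

The most direct extension of \eqref{eq:jk} keeps an item if enough ballots contain it:
\begin{equation}
\Gamma^+_v=\{u\in\U:p(u)>v\},\qquad
p(u)=\Prob_{G\sim\nu_0}(u\in G)=\frac1K\sum_{k=1}^K\hat R_k\big(\NC((x,u)|\D_{-k})^-\big). \label{eq:vote}
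\end{equation}
Here $\hat R_k(\lambda^-)$ is the left limit, with $\hat R_k(0^-)=1$. For miscoverage and $K=N$, the set $\Gamma_\alpha^+$ is \eqref{eq:jk}.

The vote has the efficiency sought in \cite{cvcrc}. Since $\Prob(\Lambda>\lambda_a\mid\D)\le a$, we have $p(u)\le a+\frac1K\sum_k\ind(u\in\Gamma_{\lambda_a}(x|\D_{-k}))$. Taking $a=\alpha$ shows that $\Gamma^+_\alpha\subseteq\Gamma^\CV_\alpha$. Taking $a<\alpha$ and integrating, as is done for majority votes in \cite{gr2024}, gives
\begin{equation}
|\Gamma_\alpha^+\setminus\Gamma^*|\le\frac1{\alpha-a}\cdot\frac1K\sum_{k=1}^K\big|\Gamma_{\lambda_a}(x|\D_{-k})\setminus\Gamma^*\big| \label{eq:size}
\end{equation}
for any measure $|\cdot|$ on $\U$ and any reference set $\Gamma^*$. The excess size of the vote is thus controlled by an average over the models, while that of the union can be as large as the sum.

To describe when the vote is valid, call a loss \emph{finitely determined} if each label $y$ has a finite set $\U_y\subseteq\U$ with $\ell(y,\Gamma)=\ell(y,\Gamma\cap\U_y)$. This includes all losses on a finite $\U$, miscoverage in regression, and the loss used in both experiments of \cite{cvcrc}. The \emph{omission cost}
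\begin{equation}
f_y(A)=\ell(y,\U\setminus A),\qquad A\subseteq\U_y,
\end{equation}
is nondecreasing, and $f_y(\emptyset)=0$. Such a function $f$ is \emph{submodular} if $f(A_1\cup A_2)+f(A_1\cap A_2)\le f(A_1)+f(A_2)$ for all $A_1,A_2$. It is \emph{fractionally subadditive} if, for every set $B$ and every random set $A$,
\begin{equation}
\Prob(u\in A)\ge r\ \text{ for all }u\in B\quad\Longrightarrow\quad\E[f(A)]\ge rf(B). \label{eq:xos}
\end{equation}
The fractionally subadditive functions are the maxima of nonnegative additive functions, and they include the submodular ones \cite{feige}.

\begin{theorem}\label{thm:vote}
Fix $\alpha\in(0,1/2)$ and a finitely determined loss satisfying \eqref{eq:loss}, with $\ell(y_0,\emptyset)=1$ for some label $y_0$.
\begin{enumerate}
\item[(a)] The vote $\Gamma_\alpha^+$ has risk at most $2\alpha$ in every problem if and only if every $f_y$ is fractionally subadditive.
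\item[(b)] The randomized vote $\Gamma^+_V$ has risk at most $\alpha$ in every problem if and only if every $f_y$ is submodular.
\item[(c)] Suppose that the loss takes values in $\{0,1\}$. Let $d\le\infty$ be the supremum, over $y$, of the sizes of the inclusion-minimal sets $B$ with $f_y(B)=1$. The supremum of the risk of $\Gamma_\alpha^+$ over all problems is $\min\{1,2d\alpha\}$.
\end{enumerate}
All three statements remain true if only problems with i.i.d.\ data and $K=N$ are considered.
\end{theorem}

The uniform random level in (b) was proposed for p*-values in \cite{wang}, and it was adapted to the jackknife+ in \cite{gasparin}. The theorem identifies exactly the losses to which this device, and the factor of two itself, carry over.

\section{Necessity of the Loss Budget}\label{sec:conv}

When the vote fails, one might hope for a repair that is cheaper than \eqref{eq:budget}. This section shows that merging the ballots differently cannot provide one. Throughout, $K=N$ and $a=0$.

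A \emph{merging rule} is an arbitrary map $\Psi$, the same for all $N$, from a ballot law $\nu$ to a possibly random set $\Psi(\nu)$. It may depend on the loss and on $\alpha$. The votes are merging rules. CV-CRC is not, because it compares the scores of different models.

Suppose that every ballot is either $\U$ or $\emptyset$. There is then a single decision to take, as in \eqref{eq:jk}. We say that $\Psi$ \emph{extends the jackknife+ with factor $\kappa\in\{1,2\}$} if, whenever the ballot equals $\U$ with probability at most $\alpha$ and equals $\emptyset$ otherwise, $\Psi$ returns $\emptyset$ with probability at least $\kappa/2$. The jackknife+ behaves in this way with $\kappa=2$, and its randomized form does so with $\kappa=1$. Nothing is required of $\Psi$ at other laws.

Call a law \emph{rational} if it has finite support, rational weights, and positive weight on $\U$.

\begin{theorem}\label{thm:nec}
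Fix a loss satisfying \eqref{eq:loss}, with $\ell(y_0,\emptyset)=1$ for some label $y_0$, and let $\Psi$ extend the jackknife+ with factor $\kappa$. If $\Psi(\nu_0)$ has risk at most $\kappa\alpha$ in every problem with $K=N$, then
\begin{equation}
\E\big[\ell(y,\Psi(\nu))\big]\le\kappa\,T_{2\alpha}(y|\nu)\qquad\text{for every label $y$ and every rational law }\nu. \label{eq:nec}
\end{equation}
If the loss is finitely determined and takes rational values, then \eqref{eq:nec} is also sufficient for this risk bound.
\end{theorem}

Validity over all data distributions and learning algorithms therefore reduces to a separate constraint at each ballot law. For a finite $\U$ and a rational-valued loss, minimizing the expected size of $\Gamma$ subject to \eqref{eq:budget} is a linear program in the law of $\Gamma$. Its solution is valid, and no valid extension of the jackknife+ has a smaller expected size for any data set and test input.

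The second converse makes no reference to the jackknife+. It concerns budgets $\Phi(F)$ that depend on the label only through the distribution $F$ of the loss of a ballot.

\begin{theorem}\label{thm:complete}
Let $\Phi$ be a real function of distributions on $[0,1]$ that is weakly continuous and nondecreasing in the stochastic order. Let $F_y$ be the distribution of $\ell(y,G)$ under $G\sim\nu_0$, where $y$ is the test label. The following are equivalent.
\begin{enumerate}
\item[(a)] $\E[\Phi(F_y)]\le\alpha$ for every loss satisfying \eqref{eq:loss} and every problem with i.i.d.\ data and $K=N$.
\item[(b)] For every $\epsilon>0$, there are finitely many $\beta_l\in(0,1]$ and $\kappa_l\ge0$ such that
\begin{equation}
\Phi(F)\le\alpha+\epsilon+\sum_l\kappa_l\Big(T_{\beta_l}(F)-\frac{\beta_l}2\Big)\qquad\text{for all }F. \label{eq:complete}
\end{equation}
\end{enumerate}
\end{theorem}

In other words, every guarantee of this form follows from nonnegative combinations of the inequalities \eqref{eq:main}.

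\section{Examples}\label{sec:ex}

\subsection{Vector Regression}

Both experiments of \cite{cvcrc} use the fraction of the $r$ entries of $y$ that the predictor misses. Here $\U=\{1,\dots,r\}\times\mathbb R$, $\U_y=\{(j,y_j)\}_{j=1}^r$, and $f_y(A)=|A|/r$. This cost is additive, so both votes are valid.

The saving over CV-CRC can be unbounded. Let $y=g(x)+z$ with standard Gaussian noise $z$, and let $K=N$. Suppose that the $i$-th model predicts $g(x)+w_i$, where the training errors $w_i$ are i.i.d.\ $\mathcal N(0,s^2I)$ with $s>0$, independent of the label noise. (Appendix~\ref{app:lemma} shows how a deterministic permutation-invariant algorithm can generate independent errors.) Use the absolute residual of an entry as the NC score.

By the law of large numbers, $\lambda_a$ tends to a finite positive limit for each $a\in(0,1)$. In each coordinate, $\Gamma^\CV_\alpha$ is a union of $N$ intervals of half-width $\lambda_\alpha$ with i.i.d.\ Gaussian centers. Its length therefore diverges as $N\to\infty$, however small $s$ is. By \eqref{eq:size}, the length of $\Gamma^+_\alpha$ in each coordinate is at most $4\lambda_{\alpha/2}/\alpha$, which stays bounded.

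\subsection{Multi-Label Classification}

Let $y$ be a finite nonempty set of items. The false negative rate, the indicator $\ind(y\not\subseteq\Gamma)$, and the largest severity of a missed item all have submodular omission costs. Hence, $\Gamma_V^+$ controls each of them at level $\alpha$.

The worst false negative rate over several groups of items behaves differently. It is a maximum of additive costs, so $\Gamma^+_\alpha$ has risk at most $2\alpha$. However, let $y$ consist of the two groups $\{u_1,u_2\}$ and $\{u_3,u_4\}$. The sets $\{u_1,u_3\}$, $\{u_2,u_3\}$ and their intersection each cost $1/2$, while their union costs $1$. The cost is not submodular, and the randomized vote exceeds $\alpha$ in some i.i.d.\ problem.

\subsection{Prediction with Several Acceptable Answers}

In language generation, $y$ is the set of acceptable answers, and the loss is $\ind(y\cap\Gamma=\emptyset)$ \cite{quach}. The parameter $d$ is the largest number of acceptable answers. With $\alpha=0.1$ and $d=5$, the risk of the vote can be arbitrarily close to $1$. The reason is that the models may split their votes among different correct answers.

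For a deterministic set and $\kappa=2$, the budget \eqref{eq:budget} reads
\begin{equation}
\Prob_{G\sim\nu_0}(G\cap y'\ne\emptyset)>\alpha\quad\Longrightarrow\quad\Gamma\cap y'\neq\emptyset.
\end{equation}
Votes must therefore be counted for sets of answers, rather than for single answers. This restores the bound $2\alpha$ for all $d$. By Theorem~\ref{thm:nec}, every valid deterministic extension of the jackknife+ must return such a hitting set.

\section{Conclusion}\label{sec:concl}

The jackknife+ extends to every bounded monotone loss through an explicit loss budget, and no rule that extends it by merging ballots can exceed this budget. A plain vote suffices exactly for fractionally subadditive omission costs, and a random level removes the factor of two exactly for submodular ones. Our converse results do not cover rules that compare scores across models. It also remains to find the exact worst-case risk of the vote for real-valued losses that are not fractionally subadditive, and to compute small sets that meet the budget when the label space is large.

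\newpage
\begin{center}
\Large Jackknife+ Conformal Risk Control: Supplementary Material
\end{center}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with an equivalent description of the ballot, which is used in all the appendices. By right-continuity, $\Prob(\Lambda>\lambda\mid k,\D)=\hat R_k(\lambda)$ for finite $\lambda$. Hence, $(k,\Lambda)$ can be generated as follows. With probability $\eta=1/(K+1)$, choose $k$ uniformly and set $\Lambda=\infty$. Otherwise, choose an example $(x',y')$ of $\D$ uniformly, let $k$ be its fold, draw $t'$ uniformly from $(0,1)$, and set
\begin{equation}
\Lambda=\inf\{\lambda\ge0:\ell(y',\Gamma_\lambda(x'|\D_{-k}))\le t'\}. \label{eq:alt}
\end{equation}
Each example is chosen with overall probability $1/(N+m)$.

\emph{Augmentation.} Extend $\D$ by a $(K+1)$-th fold that contains the test pair, so that all $N+m$ examples $(x_i,y_i)$ are exchangeable. Let $k[i]$ be the fold of example $i$, and let $\tilde\D_{-(k,l)}$ be the augmented data set without folds $k$ and $l$. Let $\theta_k$ be the threshold $\lambda_a$ computed from the $K$ folds other than $k$. Let $F_i$ be the distribution function of the loss of the ballot when example $i$ is the test pair and the folds other than $k[i]$ are the data set.

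By exchangeability and permutation invariance, each $T_\beta(F_i)$ is distributed as $T_\beta(y|\nu_a)$. It therefore suffices to show that, for every augmented data set,
\begin{equation}
\bar T:=\frac1{N+m}\sum_{i=1}^{N+m}T_\beta(F_i)\le a+\frac\beta2.
\end{equation}

\emph{Tokens.} A \emph{token} is a pair $(i,t)$ with $t\in(0,1)$. Let $\mu$ be the uniform probability measure on tokens, under which each fold has mass $\eta$. Call $(i,t)$ \emph{marked} if $F_i(t)<\beta$, and let $c$ be the mass of the marked tokens. By \eqref{eq:T},
\begin{equation}
\bar T=c-\frac I\beta,\qquad\text{where}\quad I=\int_{\text{marked}}F_i(t)\,d\mu(i,t). \label{eq:Tbar}
\end{equation}
For a fold $l\ne k[i]$, define
\begin{equation}
S_{i,l}(t)=\inf\big\{\lambda\ge0:\ell\big(y_i,\Gamma_\lambda(x_i|\tilde\D_{-(k[i],l)})\big)\le t\big\}.
\end{equation}
For every $\lambda\in[0,\infty]$, the loss in this display is at most $t$ if and only if $S_{i,l}(t)\le\lambda$. This follows from right-continuity and from $\ell(y,\U)=0$.

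Say that $(i,t)$ is \emph{covered} by a token $(i',t')$ of another fold if
\begin{equation}
S_{i,k[i']}(t)\le\min\big\{S_{i',k[i]}(t'),\ \theta_{k[i]}\big\}.
\end{equation}
By \eqref{eq:alt}, this means that the ballot generated by $(i',t')$ for the test example $i$ has loss at most $t$. Moreover, if $\theta_{k[i]}=\infty$, the additional draw $\Lambda=\infty$ of probability $\eta$ produces the ballot $\U$. Consequently,
\begin{equation}
F_i(t)\ge\mu\big(\text{tokens that cover }(i,t)\big)+\eta\,\ind(\theta_{k[i]}=\infty). \label{eq:Fi}
\end{equation}

\emph{Pairwise comparisons.} Number the folds so that $\theta_1\le\dots\le\theta_{K+1}$. Let $c_k\le\eta$ be the marked mass in fold $k$, and let $C_k=\sum_{l>k}c_l$. Let $B_k$ be the set of tokens $(i',t')$ outside fold $k$ with $S_{i',k}(t')>\theta_k$.

If $\theta_k=\infty$, then $B_k$ is empty. Otherwise, $\mu(B_k)+\eta$ is the estimate $\hat R^\CV(\theta_k)$ computed from the folds other than $k$. Right-continuity then gives $\mu(B_k)\le a-\eta$.

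Take a marked token $(i,t)$ in fold $k$ and a marked token $(i',t')\notin B_k$ in a fold $l>k$. Put $S=S_{i,l}(t)$ and $S'=S_{i',k}(t')$, so that $S'\le\theta_k\le\theta_l$. If $S\le S'$, then $(i,t)$ is covered by $(i',t')$. If $S'<S$, then $(i',t')$ is covered by $(i,t)$. Every such unordered pair thus contributes at least once when \eqref{eq:Fi} is integrated over the marked tokens. We obtain
\begin{subequations}
\begin{align}
I&\ge\sum_{k=1}^{K+1}c_k\Big[\big(C_k-\mu(B_k)\big)_++\eta\,\ind(\theta_k=\infty)\Big]\\
&\ge\sum_{k=1}^{K+1}c_k\,(C_k+\eta-a)_+ \label{eq:Ib}\\
&\ge\sum_{k=1}^{K+1}\int_{C_k}^{C_k+c_k}(z-a)_+\,dz=\frac{(c-a)_+^2}2. \label{eq:Ic}
\end{align}
\end{subequations}
Step \eqref{eq:Ib} follows from the two cases for $B_k$. Step \eqref{eq:Ic} uses $c_k\le\eta$ and the fact that the intervals $[C_k,C_k+c_k]$ tile $[0,c]$. Substituting into \eqref{eq:Tbar}, with $z=(c-a)_+$, gives $\bar T\le a+z-z^2/(2\beta)\le a+\beta/2$. This proves Theorem~\ref{thm:main}.

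\section{Proof of Corollary~\ref{cor}}

For (a), evaluate \eqref{eq:budget} at the test label, and apply Theorem~\ref{thm:main} with $a=0$ and $\beta=2\alpha$.

For (b), fix $\D$, $x$, a label $y'$ and a level $v\in(0,1)$. With probability at least $1-v$, we have $\Lambda\le\lambda_v$, and then the unclipped ballot is contained in $\Gamma_v^\CV$. Hence $F(t)\le v$ for all $t<\ell(y',\Gamma_v^\CV)$, which gives $Q(v)\ge\ell(y',\Gamma^\CV_v)$. Since the latter loss is nonnegative and nondecreasing in $v$,
\begin{equation}
T_{2\alpha}(y'|\nu_0)\ge\frac1{2\alpha}\int_0^{2\alpha}\ell(y',\Gamma_v^\CV)\,dv\ge\frac12\,\ell(y',\Gamma_\alpha^\CV).
\end{equation}
These are the two claims.

For (c), the inclusion follows from \eqref{eq:ballot}. The loss of the union is at most the smallest of the $q$ losses, whose conditional mean is $\int_0^1(1-F(t))^q\,dt$. For $q=1$, this equals $T_1(F)$, and Theorem~\ref{thm:main} applies directly. For $q\ge2$, Taylor's formula gives $(1-z)^q=\int_0^1(\beta-z)_+\,q(q-1)(1-\beta)^{q-2}\,d\beta$ for $z\in[0,1]$. Therefore,
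\begin{equation}
\int_0^1(1-F(t))^q\,dt=\int_0^1T_\beta(F)\,q(q-1)\,\beta(1-\beta)^{q-2}\,d\beta.
\end{equation}
The weight is the $\mathrm{Beta}(2,q-1)$ density, which has mean $2/(q+1)$. Averaging \eqref{eq:main} against it gives $a+1/(q+1)$.

\section{Proof of Theorem~\ref{thm:vote}}

\subsection{Upper Bounds}

Fix $\D$, $x$ and a label $y$, and write $f=f_y$. Let $\nu'$ be the law $\nu_0$ restricted to the fraction $\beta$ of the ballots with the smallest loss and then normalized, with an atom split if necessary. Then $\nu'\le\nu_0/\beta$. For $G\sim\nu'$ and $A=\U_y\setminus G$, we have
\begin{equation}
\E[f(A)]=T_\beta(y|\nu_0),\qquad\Prob(u\in A)\ge\big(1-p(u)/\beta\big)_+\quad\text{for }u\in\U_y. \label{eq:best}
\end{equation}

\emph{Part (a).} Take $\beta=2\alpha$ and $B=\U_y\setminus\Gamma_\alpha^+$. Every $u\in B$ has $p(u)\le\alpha$, and so $\Prob(u\in A)\ge1/2$. By \eqref{eq:xos}, $\ell(y,\Gamma^+_\alpha)=f(B)\le2T_{2\alpha}(y|\nu_0)$. This is the budget with $\kappa=2$.

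\emph{Part (b).} Take $\beta=2\alpha$. We use the greedy argument behind the Lov\'asz extension \cite{lovasz}. List the items $u_1,u_2,\dots$ of $\U_y$ in nondecreasing order of $p(u)$, and let $h_j=f(\{u_1,\dots,u_j\})-f(\{u_1,\dots,u_{j-1}\})\ge0$. Submodularity gives $f(A')\ge\sum_{j:u_j\in A'}h_j$ for every $A'\subseteq\U_y$, with equality for initial segments of the list. The set $\U_y\setminus\Gamma^+_V$ is an initial segment. Hence, by \eqref{eq:best},
\begin{equation}
\E_V\big[\ell(y,\Gamma_V^+)\big]=\sum_jh_j\Big(1-\frac{p(u_j)}{2\alpha}\Big)_+\le\sum_jh_j\,\Prob(u_j\in A)\le T_{2\alpha}(y|\nu_0).
\end{equation}
This is the budget with $\kappa=1$.

\emph{Part (c).} We may assume that $\beta=2d\alpha<1$. If $\ell(y,\Gamma_\alpha^+)=1$, then $\U_y\setminus\Gamma^+_\alpha$ contains a set $B$ with $f(B)=1$ and $|B|\le d$. By \eqref{eq:best} and the union bound, $\Prob(B\subseteq A)\ge1-d\alpha/\beta=1/2$. Thus $\ell(y,\Gamma_\alpha^+)\le2T_\beta(y|\nu_0)$ in all cases, and Theorem~\ref{thm:main} bounds the risk by $\beta$.

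\subsection{Lower Bounds}

The counterexamples are specified by finitely many \emph{types}. Type $\tau$ has a probability $\pi_\tau$, a label $y_\tau$, and a random score function $\sigma_\tau(u,\xi)\in[0,\infty)$, where the seed $\xi$ is uniform on $[0,1)$. We require the associated loss curves to be right-continuous. This is automatic if the loss is finitely determined, or if the scores take finitely many values. Define a random threshold $\Lambda^*$ and, using a seed independent of $\Lambda^*$, a random set $G^*_\tau$ by
\begin{equation}
\Prob(\Lambda^*>\lambda)=\sum_\tau\pi_\tau\,\E\big[\ell\big(y_\tau,\{u:\sigma_\tau(u,\xi)\le\lambda\}\big)\big],\qquad
G_\tau^*=\{u:\sigma_\tau(u,\xi)\le\Lambda^*\}. \label{eq:star}
\end{equation}
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
For each $N\ge2$, there is a problem with i.i.d.\ data and $K=N$ with the following properties. The test pair has type $\tau$ and label $y_\tau$ with probability $\pi_\tau$. Conditionally on this type, for every bounded measurable function $g$ of sets,
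\begin{equation}
\E_{G\sim\nu_0}[g(G)]\to\E[g(G_\tau^*)]\quad\text{in probability as }N\to\infty.
\end{equation}
\end{lemma}

In particular, $p(u)$ converges in probability to $p_\tau(u)=\Prob(\sigma_\tau(u,\xi)\le\Lambda^*)$. Since each $\U_{y_\tau}$ is finite, for every level $v$ we obtain
\begin{equation}
\liminf_{N\to\infty}\E\big[\ell(y,\Gamma_v^+)\big]\ge\sum_\tau\pi_\tau\,f_{y_\tau}\big(\{u\in\U_{y_\tau}:p_\tau(u)<v\}\big). \label{eq:liminf}
\end{equation}
By Fatou's lemma, this bound may also be averaged over $v=V$.

For parts (a) and (b), fix a label $y$, write $f=f_y$, and let $A\subseteq\U_y$ be a random set with mean cost $\bar f=\E[f(A)]$. We use three types.
\begin{itemize}
\item Type 1 has probability $\pi$ and label $y_0$. It gives the score $1+\xi$ to all items.
\item Type 2 has probability $\epsilon$ and label $y$. It generates $A$ from its seed, and gives the score $3$ on $A$ and $1/2$ elsewhere.
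\item Type 3 has the remaining probability and label $y_0$. It gives the score $0$ to all items.
\end{itemize}
By \eqref{eq:star}, the threshold $\Lambda^*$ is uniform on $[1,2)$ with probability $\pi$. It equals $3$ with probability $\epsilon\bar f$, equals $1/2$ with probability at most $\epsilon(1-\bar f)$, and is $0$ otherwise. Hence
\begin{equation}
p_1(u)=\pi/2+\epsilon\bar f,\qquad p_2(u)\le\pi\,\Prob(u\notin A)+\epsilon. \label{eq:p12}
\end{equation}
Below we take $\pi\le2\alpha<1$, so the probabilities are valid for small $\epsilon>0$.

\emph{Part (a).} Suppose that \eqref{eq:xos} fails for some $B$, $A$ and $r$. Then $B$ is nonempty and $0<r<1$. The constant sets $\emptyset$ and $B$ satisfy \eqref{eq:xos} with equality, for $r=0$ and $r=1$ respectively. Mixing $A$ with one of them therefore yields a violation with $r=1/2$. Mixing in slightly more of $B$, we obtain a random set $A$ such that
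\begin{equation}
\Prob(u\notin A)<1/2\ \text{ for all }u\in B,\qquad2\bar f<f(B).
\end{equation}
Take $\pi=2\alpha-2\epsilon\bar f-\epsilon^2$. For small $\epsilon$, \eqref{eq:p12} gives $p_1<\alpha$ everywhere and $p_2<\alpha$ on $B$. The right side of \eqref{eq:liminf} at $v=\alpha$ is then at least
\begin{equation}
\pi+\epsilon f(B)=2\alpha+\epsilon\big(f(B)-2\bar f\big)-\epsilon^2,
\end{equation}
which exceeds $2\alpha$ for small $\epsilon$.

\emph{Part (b).} Suppose that $\Delta=f(A_1\cup A_2)+f(A_1\cap A_2)-f(A_1)-f(A_2)>0$. Let $A$ equal $A_1$ or $A_2$ with equal probabilities, and take $\pi=2\alpha$ and $\epsilon<\alpha$. By \eqref{eq:p12}, we have $p_1=\alpha+\epsilon\bar f$. We also have $p_2\le\epsilon$ on $A_1\cap A_2$, and $p_2\le\alpha+\epsilon$ on $A_1\cup A_2$. The average over $V$ of the right side of \eqref{eq:liminf} is at least
\begin{equation}
(\alpha-\epsilon\bar f)+\epsilon\Big(\frac12f(A_1\cap A_2)+\frac{\alpha-\epsilon}{2\alpha}f(A_1\cup A_2)\Big)\ge\alpha+\frac{\epsilon\Delta}2-\frac{\epsilon^2}{2\alpha},
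\end{equation}
which exceeds $\alpha$ for small $\epsilon$.

\emph{Part (c).} Let $B$ be a minimal set with $f_y(B)=1$. We use two types, both with label $y$. Type 1 has probability $\pi$. It chooses an item $u^*\in B$ uniformly and gives it an independent score that is uniform on $[1,2)$. It gives the score $3$ to the other items of $B$, and the score $0$ outside $B$. Type 2 gives the score $0$ to all items.

By minimality of $B$, the loss curve of type 1 drops from $1$ to $0$ at the score of $u^*$. Thus $\Lambda^*$ is uniform on $[1,2)$ with probability $\pi$, and it is $0$ otherwise. It follows that $p_1(u)=\pi/(2|B|)$ on $B$. For every $\pi<\min\{1,2|B|\alpha\}$, the right side of \eqref{eq:liminf} at $v=\alpha$ is at least $\pi$. Taking the supremum over $\pi$, $B$ and $y$ completes the proof of Theorem~\ref{thm:vote}.

\section{Proof of Theorem~\ref{thm:nec}}

If the loss is finitely determined and rational-valued, each loss curve is a step function with finitely many rational values. By \eqref{eq:alt}, the law $\nu_0$ is then always rational, and sufficiency follows from Corollary~\ref{cor}(a).

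For necessity, we start from a regular tournament, which is the extremal configuration for the jackknife+ \cite{barber}, and we add a small group of examples that all see the ballot law $\nu$. Fix a label $y$ and a rational law $\nu$. Write $w=\E[\ell(y,\Psi(\nu))]$ and $T=T_{2\alpha}(y|\nu)$. Choose a rational $\epsilon>0$ so small that
\begin{equation}
\epsilon\le\nu(\{\U\}),\qquad\epsilon+2\alpha<1,\qquad\epsilon\theta<\alpha,\qquad\text{where }\ \theta=T+\frac\epsilon{2\alpha}+\epsilon.
\end{equation}
Let $n=N+1$ tend to infinity through integers for which $\epsilon n$ and all $n\nu(\{G\})$ are integers. Let $n_1$ be the largest odd integer with
\begin{equation}
(n_1+1)/2\le n(\alpha-\epsilon\theta). \label{eq:n1}
\end{equation}
Split $\{1,\dots,n\}$ into groups $I_1,I_2,I_3$ of sizes $n_1$, $\epsilon n$ and $n-n_1-\epsilon n$. Example $i$ has input $i$. Its label is $y$ if $i\in I_2$, and $y_0$ otherwise. The data set and the test pair are a uniformly random ordering of these $n$ examples, so they are exchangeable.

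\emph{Assigning the ballots.} Form a list with $n\nu(\{G\})$ copies of each set $G$. Remove $\epsilon n$ copies of $\U$, and sort the remaining sets by nondecreasing loss $\ell(y,\cdot)$. For each $j\in I_2$, assign these sets bijectively to the indices $i\in I_1\cup I_3$, with the first $n_1$ sets going to $I_1$. Denote by $G_{ji}$ the set assigned to $i$.

The removed sets have zero loss. Hence the mean loss of the first $n_1$ sets is the mean of the quantile function $Q$ over $[\epsilon,\epsilon+n_1/n]$. Since $Q$ is nondecreasing with values in $[0,1]$, and since $n_1/n\le2\alpha$, this mean is at most
\begin{equation}
\frac1{2\alpha}\int_\epsilon^{\epsilon+2\alpha}Q(v)\,dv\le T+\frac\epsilon{2\alpha}=\theta-\epsilon.
\end{equation}
Choose the bijections onto $I_1$ uniformly and independently for the different $j$. By Hoeffding's inequality and the union bound, the condition
\begin{equation}
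\sum_{j\in I_2}\ell(y,G_{ji})\le\epsilon n\theta\qquad\text{for all }i\in I_1 \label{eq:balance}
\end{equation}
fails with probability at most $ne^{-2\epsilon^3n}$. For large $n$, we can therefore fix an assignment that satisfies \eqref{eq:balance}.

\emph{Defining the score.} Fix a tournament on $I_1$ in which every index loses to exactly $(n_1-1)/2$ others. A training set of $N-1$ examples determines the pair $\{i,j\}$ of absent inputs. The trained model scores these two inputs as follows.
\begin{itemize}
\item If $i,j\in I_1$, the winner has the score $2$ on all items, and the loser has the score $1$ on all items.
\item If $j\in I_2$ and $i\notin I_2$, then $i$ has the score $1$ on all items, while $j$ has the score $0$ on $G_{ji}$ and $2$ elsewhere.
\item If $i\in I_1$ and $j\in I_3$, then $i$ has the score $1$ on all items, and $j$ has the score $0$ on all items.
\end{itemize}
All other scores are $0$. This NC score is permutation-invariant, and its loss curves are right-continuous.

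\emph{Computing the risk.} We use \eqref{eq:alt}, in which each held-out example has probability $1/n$, as does the additional ballot $\U$.

Suppose first that the test example is $j\in I_2$. Each of the other $\epsilon n-1$ examples of $I_2$ produces the ballot $\U$. Each $i\notin I_2$ produces the threshold $1$, and thus the ballot $G_{ji}$. Together with the additional ballot, this gives $\nu_0=\nu$. The expected loss is $w$.

Suppose next that the test example is $i\in I_1$. Every model gives it a constant score, so every ballot is $\U$ or $\emptyset$. An example of $I_1$ produces $\U$ exactly when it beats $i$. An example of $I_3$ produces the threshold $0$ and the ballot $\emptyset$. An example $j\in I_2$ produces the threshold $2$ and the ballot $\U$ with probability $\ell(y,G_{ji})$; otherwise, it produces the threshold $0$ and the ballot $\emptyset$. By \eqref{eq:n1} and \eqref{eq:balance},
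\begin{equation}
\nu_0(\{\U\})\le\frac1n\Big(1+\frac{n_1-1}2+\epsilon n\theta\Big)\le\alpha.
\end{equation}
Since $\Psi$ extends the jackknife+ and $\ell(y_0,\emptyset)=1$, the expected loss is at least $\kappa/2$.

The risk is therefore at least $\kappa n_1/(2n)+\epsilon w$, which tends to $\kappa\alpha+\epsilon(w-\kappa\theta)$. The assumed risk bound forces $w\le\kappa\theta$. Letting $\epsilon\to0$ gives $w\le\kappa T$, which proves Theorem~\ref{thm:nec}.

\section{Proof of Theorem~\ref{thm:complete}}

Statement (b) implies (a) by Theorem~\ref{thm:main}. Assume now (a). Take $\U=(0,1)$, a single label, and as loss the Lebesgue measure of $\U\setminus\Gamma$. Fix an integer $M\ge1$, and let $W$ be uniform on $\{0,\dots,M\}$.

Consider random score functions $\sigma(u,\xi)$ with values in $\{0,\dots,M\}$. Let $S_\sigma$ be the score of a uniformly drawn item. Let $F_\sigma$ be the distribution of the Lebesgue measure of $\{u:\sigma(u,\xi)>W\}$, with $W$ independent of $\xi$.

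\emph{Step 1: separation.} For a finite mixture of such types, the threshold $\Lambda^*$ in \eqref{eq:star} is distributed as the mixture of the variables $S_{\sigma_\tau}$. Apply Lemma~\ref{lem} to the powers of the loss. Convergence of moments on $[0,1]$ implies weak convergence, and $\Phi$ is bounded and continuous. Hence $\E[\Phi(F_y)]$ tends to the average, over types, of $\Phi$ evaluated at the distribution of the loss of $G_\tau^*$. If $\Lambda^*$ is stochastically smaller than $W$, this distribution is stochastically larger than $F_{\sigma_\tau}$. By (a) and the monotonicity of $\Phi$,
\begin{equation}
\sum_\tau\pi_\tau\Prob(S_{\sigma_\tau}\ge l)\le\Prob(W\ge l)\ \text{ for }l=1,\dots,M
\quad\Longrightarrow\quad\sum_\tau\pi_\tau\Phi(F_{\sigma_\tau})\le\alpha. \label{eq:implication}
\end{equation}

Associate with $\sigma$ the vector with coordinates $z_0=\Phi(F_\sigma)-\alpha$ and $z_l=\Prob(S_\sigma\ge l)-\Prob(W\ge l)$. By \eqref{eq:implication}, the convex hull of these vectors does not meet the open convex cone $\{z_0>0,\ z_1<0,\dots,z_M<0\}$. A separating hyperplane gives $\gamma_0,\dots,\gamma_M\ge0$, not all zero, such that $\gamma_0z_0\le\sum_{l\ge1}\gamma_lz_l$ for every $\sigma$. The choice $\sigma\equiv0$ has $z_l<0$ for all $l\ge1$, and so $\gamma_0>0$. With $\varphi(s)=\sum_{1\le l\le s}\gamma_l/\gamma_0$, we conclude that
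\begin{equation}
\Phi(F_\sigma)\le\alpha+\E[\varphi(S_\sigma)]-\E[\varphi(W)]\qquad\text{for every }\sigma. \label{eq:lagrange}
\end{equation}

\emph{Step 2: convexification.} This step is analogous to ironing in auction theory \cite{myerson}. Let $\bar\varphi$ be the greatest convex function on $[0,M]$ that does not exceed $\varphi$ at the integers. It is nondecreasing and piecewise linear, with $\bar\varphi(0)=0$. Its knots, among which we count $0$ and $M$, are integers at which $\bar\varphi=\varphi$. We can therefore write
\begin{equation}
\bar\varphi\big(M(1-z)\big)=\sum_{l=1}^M\frac{\kappa_l}{\beta_l}(\beta_l-z)_+\quad\text{for }z\in[0,1],\qquad\text{with }\beta_l=\frac lM,\ \ \kappa_l\ge0. \label{eq:hinge}
\end{equation}

Given a distribution function $F$ on $[0,1]$, let $s(u)=M(1-F(u))$. If $s(u)$ lies between consecutive knots $b<b'$, set $\sigma(u,\xi)=b'$ when $\xi<(s(u)-b)/(b'-b)$, and $\sigma(u,\xi)=b$ otherwise. Then $\sigma$ is nonincreasing in $u$ for each $\xi$, and
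\begin{equation}
\E_\xi[\sigma(u,\xi)]=s(u),\qquad\E_\xi[\varphi(\sigma(u,\xi))]=\bar\varphi(s(u)).
\end{equation}
The set $\{u:\sigma(u,\xi)>W\}$ is an initial interval of $(0,1)$, and it contains $u$ with probability $s(u)/(M+1)$. Hence $1-F_\sigma=\frac M{M+1}(1-F)$ almost everywhere on $(0,1)$. That is, $F_\sigma$ is $F$ mixed with an atom at $0$ of weight $1/(M+1)$.

By \eqref{eq:T} and \eqref{eq:hinge},
\begin{equation}
\E[\varphi(S_\sigma)]=\sum_l\kappa_lT_{\beta_l}(F),\qquad
\E[\varphi(W)]\ge\E[\bar\varphi(W)]=\sum_l\kappa_l\frac{l+1}{2(M+1)}\ge\sum_l\kappa_l\frac{\beta_l}2.
\end{equation}
The distributions on $[0,1]$ form a compact space under weak convergence, so $\Phi$ is uniformly continuous. For large enough $M$, we thus have $\Phi(F)\le\Phi(F_\sigma)+\epsilon$ for all $F$. Substituting into \eqref{eq:lagrange} gives \eqref{eq:complete}, which proves Theorem~\ref{thm:complete}.

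\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

We extract the seeds from the training data by modular sums, a device also used in the counterexamples of \cite{bian}. An input is a triple $x=(\tau,J,\zeta)$ with independent components. The type $\tau$ has probabilities $\pi_\tau$, the integer $J$ is uniform on $\{1,\dots,N\}$, and $\zeta$ is uniform on the torus $[0,1)^2$. The label is $y_\tau$. For a training set $\D^{\rm tr}$, let $\omega=(\omega',\omega'')$ be the sum modulo $1$ of the components $\zeta$ of its inputs, and set
\begin{equation}
\NC((x,u)|\D^{\rm tr})=\sigma_\tau\big(u,\ (\omega'+J\omega'')\bmod1\big).
\end{equation}
This score is deterministic and permutation-invariant.

An integer matrix with nonzero determinant defines a surjective homomorphism of a torus, and so it preserves the uniform distribution. We use this fact twice. First, the leave-one-out sums $\omega_i=\sum_{l\ne i}\zeta_l$ are obtained from the $\zeta_l$ by a matrix with determinant $\pm(N-1)$. They are therefore i.i.d.\ uniform, and they are independent of the test input and of all the $\tau_i$ and $J_i$.

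Second, condition on the test input $(\tau,J,\zeta)$. Given $J_i\ne J$, the $i$-th model uses the seeds $\omega_i'+J_i\omega_i''$ for example $i$ and $\omega_i'+J\omega_i''$ for the test input, both modulo $1$. The corresponding determinant is $J-J_i\neq0$, so these seeds are independent and uniform. On this event, which has probability $1-1/N$, the threshold \eqref{eq:alt} of example $i$ is distributed as $\Lambda^*$ and is independent of the seed of the test input. The resulting ballot is thus distributed as $G^*_\tau$.

Let $g_i$ be the mean, over $t'$ in \eqref{eq:alt}, of $g$ evaluated at the ballot of example $i$. Given the test input, $g_i$ is a fixed function of $(\tau_i,J_i,\omega_i)$. The variables $g_i$ are therefore i.i.d.\ and bounded, with mean $\E[g(G_\tau^*)]+O(1/N)$. Since
\begin{equation}
\E_{G\sim\nu_0}[g(G)]=\frac1{N+1}\Big(g(\U)+\sum_{i=1}^Ng_i\Big),
\end{equation}
Chebyshev's inequality proves Lemma~\ref{lem}.

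\end{document}
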